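# The Exact Worst-Case Convergence of Federated Learning Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) with analog aggregation suffers from two errors: worker selection biases the update, and the receiver adds noise to it. Fan, Wang, Huo and Tian bounded their effect on a smooth strongly convex loss. For the same algorithm and assumptions, we prove a bound that is no larger in any coefficient. We then show that it equals the worst-case expected optimality gap in two regimes. The first allows arbitrary schedules under bounded gradient dissimilarity. The second allows general dissimilarity and every stable constant schedule, once the initial gap exceeds an explicit level. We also determine the stability threshold and the asymptotically exact error floor. Channel noise is amplified linearly in the condition number only through the selection error, and otherwise only logarithmically.

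## I. Introduction

In FL, a parameter server (PS) trains a model by repeatedly averaging the updates of its workers. A wireless multiple access channel can compute this average directly. Under a power limit, however, the PS faces a tradeoff. Admitting workers with weak channels increases the effective noise, while excluding them biases the average. The usual way to settle this tradeoff is to minimize a convergence bound, so the bound should price both errors correctly.

Fan et al. [1, Theorem 1] gave such a bound for entry-wise worker selection and power scaling. Its selection terms grow with the model dimension, and its noise floor is at least proportional to the condition number $\kappa$. Known results on biased gradient descent can remove the first defect, but they leave the second. This paper determines the correct prices. Our contributions are as follows.

- We prove a new bound for every selection and power schedule (Theorem 1). It dominates both [1, Theorem 1] and the sharper bound that follows from [2].
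- We show that the bound is the exact worst case, at every horizon and including constants, in the two regimes above (Theorem 2). The matching instances use Gaussian noise and satisfy the sample-wise assumption of [1].
- We find the exact stability threshold and the error floor up to a factor $1+o(1)$ as $\kappa\to\infty$, uniformly in the other parameters (Theorem 3).

Section II reviews related work, and Section III gives the model. Section IV states the results, Section V applies them to resource allocation, and Section VI concludes. The theorems are proved in the appendices.

## II. Related Work

Optimality-gap bounds guide power control for FL over the air in [1], [3], [4]. These works unroll a one-round inequality and discount past errors geometrically. Changing the learning rate and the transmitted signal can reduce the noise floor [5]. We keep the update rule of [1] fixed.

The strongest earlier bound that we know to cover this rule is that of Ajalloeian and Stich [2], recalled in (5) below; see also [6], [7]. They also show that their floor is tight without noise. Su et al. [8] obtain order-optimal bias floors under adversarial client dropout. Worst-case analyses of relative gradient errors without stochastic noise appear in [9], [10].

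For exact gradients, the worst case of gradient descent is known [11], [12], [13]. Our piecewise quadratic building blocks come from [11], [12]. For unbiased noise, Liu and Zhou [14] proved last-iterate bounds with logarithmic factors. Grimmer and Shen [15] found the exact worst case for smooth convex losses, and Condat and Richtárik [16] extended it to proximal methods.

The last two works are the closest in method. A time-varying Moreau envelope as a potential, and separable Huber functions as extremal instances, appear there. We claim no novelty for these ideas or for the unbiased special case. To our knowledge, the new elements are the exact joint treatment of absolute bias, relative bias and noise under strong convexity, and its realization by entry-wise worker selection.

## III. System Model

### A. FL Model

There are $U$ workers. Worker $i$ holds $K_i$ samples with continuously differentiable losses $f_{i,k}:\mathbb R^D\to\mathbb R$. Put $K=\sum_iK_i$ and
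$$F_i=\frac1{K_i}\sum_k f_{i,k},\qquad F=\sum_i\frac{K_i}{K}F_i .$$
In round $t$, worker $i$ computes $w_{i,t}=w_{t-1}-\frac1L\nabla F_i(w_{t-1})$, where $L$ is the smoothness constant of $F$. We write $\Delta_t=\mathbb E[F(w_t)-F(w^*)]$, where $w^*$ minimizes $F$.

### B. Analog Aggregation Transmission Model

For each entry $d$, the PS picks indicators $\beta^d_{i,t}\in\{0,1\}$ with $K_t^d=\sum_iK_i\beta^d_{i,t}>0$, and a scaling factor $b_t^d>0$. After channel inversion and post-processing it obtains
$$w_t^d=\frac1{K_t^d}\sum_iK_i\beta^d_{i,t}w^d_{i,t}+\frac{z_t^d}{K_t^db_t^d},\qquad z_t\sim\mathcal N(0,\sigma^2I).\tag{1}$$
The choices may depend on the past and on the current channel. The noise $z_t$ is independent of the past and of these choices. Equivalently,
$$w_t=w_{t-1}-\tfrac1L\big(\nabla F(w_{t-1})+e_t\big)+n_t,\tag{2}$$
where $e_t$ is the selection error and $n_t$ is the scaled noise. Define
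$$\hat\chi_t=\max_d\Big(\frac K{K_t^d}-1\Big),\qquad \hat s_t=\sum_d\frac{\sigma^2}{(K_t^db_t^d)^2}.$$
A *schedule* is a deterministic sequence $(\chi_t,s_t)$ with $\hat\chi_t\le\chi_t$ and $\mathbb E\hat s_t\le s_t$. As in [1, Theorem 1], power limits matter only through the resulting selections and scalings.

## IV. Convergence Analysis of FL with Analog Aggregation

### A. Upper Bound

We use the assumptions of [1].

**Assumption 1 (smoothness).** $\nabla F$ is $L$-Lipschitz.

**Assumption 2 (strong convexity).** $F$ is $\mu$-strongly convex, with $0<\mu<L$.

**Assumption 3 (local gradients).** $\|\nabla f_{i,k}(w)\|^2\le\rho_1+\rho_2\|\nabla F(w)\|^2$ for all $i,k,w$.

Since $\nabla F$ is unbounded and is the average of the $\nabla f_{i,k}$, necessarily $\rho_2\ge1$. The case $\rho_2=1$ gives bounded gradient dissimilarity. Write
$$\kappa=\frac L\mu,\qquad q=\frac1\kappa,\qquad r=1-q,\qquad a_t=(\rho_2-1)\chi_t,\qquad \omega(\gamma)=\frac q{1-r\gamma}.$$
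The function $\omega$ increases on $(-\infty,1]$, and $\omega(1)=1$.

For given selections and scalings, [1, Theorem 1] states that
$$\Delta_t\le(r+\rho_2S_t)\Delta_{t-1}+\frac{\rho_1S_t}{2L}+\frac{L\hat s_t}2,\qquad S_t=\sum_d\Big(\frac K{K^d_t}-1\Big).\tag{3}$$
A standard variance estimate removes the sum over entries.

**Lemma 1.** $\|e_t\|^2\le\hat\chi_t\big(\rho_1+(\rho_2-1)\|\nabla F(w_{t-1})\|^2\big)$.

*Proof.* Let $p_i=K_i/K$, $g_i=\nabla F_i(w_{t-1})$ and $g=\sum_ip_ig_i$. Then
$$e_t^d=\sum_ip_i\Big(\frac{K\beta_{i,t}^d}{K_t^d}-1\Big)(g_i^d-g^d).$$
By Cauchy–Schwarz, $(e_t^d)^2\le(K/K_t^d-1)\sum_ip_i(g_i^d-g^d)^2$. Summing over $d$ gives $\|e_t\|^2\le\hat\chi_t(\sum_ip_i\|g_i\|^2-\|g\|^2)$. Now apply Jensen's inequality and Assumption 3. ∎

For $a_t\le1$, Lemma 1 and the descent inequality of [2] give
$$\Delta_t\le\Delta_{t-1}-\frac{1-a_t}{2L}\mathbb E\|\nabla F(w_{t-1})\|^2+\frac{\rho_1\chi_t}{2L}+\frac{Ls_t}2,\tag{4}$$
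and hence
$$\Delta_t\le(r+qa_t)\Delta_{t-1}+\frac{\rho_1\chi_t}{2L}+\frac{Ls_t}2.\tag{5}$$
We regard (5) as known and use it as the benchmark.

Our bound has one free parameter per round. Fix a horizon $T$ and suppose that all $a_t\le1$. Choose $\theta_t\ge a_t$, with $\theta_t>0$ unless $\chi_t=0$. Any term containing $0/0$ is read as $0$. Define
$$A_t=(r+q\theta_t)\Big(r+\frac{qa_t}{\theta_t}\Big),\qquad \phi_t=\begin{cases}1+q-q\theta_t/a_t,&a_t>0,\\0,&a_t=0,\end{cases}\tag{6}$$
$$\gamma_T=1,\qquad\gamma_{t-1}=\max\{A_t\gamma_t,\ \phi_t\},\tag{7}$$
$$B_t=\frac{(r+q\theta_t)\rho_1\chi_t}{2L\theta_t}+\omega(\gamma_t)\frac{Ls_t}2,\qquad \Pi_t=\prod_{j=t+1}^TA_j.\tag{8}$$
Call $\theta$ *admissible* if $\gamma_t(r+q\theta_t)\le1$ for all $t$. In that case every $\gamma_t$ lies in $(0,1]$. Any choice with all $\theta_t\le1$ is admissible.

**Theorem 1.** *Under Assumptions 1–3, every admissible $\theta$ gives*
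$$\Delta_T\le\Psi(\theta):=\Pi_0\Delta_0+\sum_{t=1}^T\Pi_tB_t.\tag{9}$$
*Rounds with $a_t>1$ may be included by setting $\theta_t=1$, $A_t=a_t$ and $\gamma_{t-1}=1$ in those rounds.*

*Proof.* See Appendix A. ∎

**Remark 1.** Take $\theta_t=1$. Then (9) is the unrolled form of (5), with each noise term multiplied by $\omega(\gamma_t)\le1$. This factor can approach $1/\kappa$. Since $\hat\chi_t\le S_t$, every coefficient is also at most its counterpart in (3). Optimizing $\theta$ can lower the bound further.

### B. Exactness

Fix $U$, $L$, $\mu$, $\rho_2$, positive numbers $\rho_1,\sigma,\Delta_0,s_1,\dots,s_T$, and integers $1\le m_t\le U$. Put $\chi_t=U/m_t-1$. Let $W_T$ be the supremum of $\Delta_T$ over:

- all dimensions and all losses satisfying Assumptions 1–3, with equal $K_i$;
- all starting points with gap at most $\Delta_0$;
- all deterministic selections and scalings that use $m_t$ workers per entry and have $\hat s_t\le s_t$.

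For a constant schedule $(\chi,s)$ with $a=(\rho_2-1)\chi<1$, put
$$G=\frac{\rho_1\chi+aL^2s}{2\mu(1-a)}.\tag{10}$$

**Theorem 2.** *Suppose that one of the following holds.*

*(i) The schedule is arbitrary and $a_t\le(\kappa+1)^{-2}$ for all $t$. This includes every schedule when $\rho_2=1$.*

*(ii) The schedule is constant, $a<1$, and $r^2\Delta_0\ge G$.*

*Then, for every $T$,*
$$W_T=\min_{\theta\ \mathrm{admissible}}\Psi(\theta).$$

*Proof.* See Appendix B. ∎

**Remark 2.** With full participation, $\theta=0$ is optimal and
$$W_T=r^{2T}\Delta_0+\frac\mu2\sum_{k=0}^{T-1}\frac{r^{2k}}{1-r^{2k+1}}\,s_{T-k}.$$
The weights are the constants of [13], and the formula is the strongly convex counterpart of [15].

### C. Stability Threshold and Error Floor

**Theorem 3.** *Consider a constant schedule $(\chi,s)$.*

*(a) If $a<1$, then under Assumptions 1–3,*
$$\Delta_T\le\Big(1-\frac{1-a}\kappa\Big)^T\Delta_0+G+\frac{Ls}2(1+\ln\kappa).$$

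*(b) If $a<1$, then $\liminf_TW_T\ge\max\{G,\frac{Ls}4\ln\kappa\}$. As $\kappa\to\infty$, both $\liminf_TW_T$ and $\limsup_TW_T$ equal*
$$\Big(1+O\Big(\frac{\ln\ln\kappa}{\ln\kappa}\Big)\Big)\left(\frac{\rho_1\chi+aL^2s}{2\mu(1-a)}+\frac{Ls}4\ln\kappa\right),$$
*with an absolute implied constant.*

*(c) If $a\ge1$, then $W_T\to\infty$.*

*Proof.* See Appendix C. ∎

Thus selecting $m$ of $U$ workers per entry is stable in the worst case exactly when $m/U>1-1/\rho_2$.

The benchmark (5) has floor $(\rho_1\chi+L^2s)/(2\mu(1-a))$, in which $L^2s$ lacks the factor $a$. For example, take $\kappa=10^4$, $a=0.01$ and $\rho_1\to0$. Then (3) does not contract, and (5) gives about $5050Ls$. The true worst-case floor lies between $50.5Ls$ and $55.7Ls$.

## V. Performance Optimization for FL over the Air

In the regimes of Theorem 2, minimizing $\Psi$ jointly over the schedule and $\theta$ minimizes the worst-case gap itself. For decisions made round by round, the following form is simpler.

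**Proposition 1.** *Suppose that $(\rho_2-1)\hat\chi_t\le a<1$ in every round, and let $A=r+qa$. Then $\Delta_T\le A^T\Delta_0+\sum_tA^{T-t}\,\mathbb ER_t$, where*
$$R_t=\frac{\rho_1\hat\chi_t}{2L}+\frac{L\hat s_t}2\max\Big\{\frac q{1-rA^{T-t}},\ \frac aA\Big\}.$$

*Proof.* Lemma 1 gives $\|e_t\|^2-a\|\nabla F(w_{t-1})\|^2\le\rho_1\hat\chi_t$. Repeat the last step of Appendix A with $\theta_t=1$ and $a_t=a$. Then (7) gives $\omega(\gamma_t)=\max\{\omega(A^{T-t}),a/A\}$. ∎

The relative price of noise is highest in the last round. Minimizing $R_t$ therefore favors broad participation early in training and strong channels near the end.

## VI. Conclusion

We have sharpened the convergence theorem of [1] for every schedule, proved the new bound exact in two regimes, and determined the stability threshold and asymptotic floor.

Outside those two regimes, we do not claim finite-horizon exactness. The lower bounds concern the rule (1) and let the dimension grow. Their local losses may be nonconvex, as Assumptions 1–3 allow. Fixed dimension or convex local losses may permit smaller bounds.

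## Appendix A: Proof of Theorem 1

Normalize $F(w^*)=0$. For $\gamma>0$ define
$$N_\gamma(x)=\sup_Q\Big\{Q(x)+\Big(\frac1\gamma-1\Big)\min Q\Big\},$$
where $Q$ ranges over quadratics with Hessian $\mu I$ and $Q\le F$. Since $\min Q\le0$, the function $N_\gamma$ is nondecreasing in $\gamma$. Strong convexity gives $N_1=F$ and $N_\gamma\ge0$. For $\gamma<1$, $N_\gamma$ is a rescaled Moreau envelope (compare [15], [16]), although we do not use this fact.

**Lemma 2.** *Let $0<\gamma\le1$.*

*(a) $N_\gamma$ is convex and has an $L\omega(\gamma)$-Lipschitz gradient.*

*(b) Let $\theta\ge a\ge0$ and $\gamma(r+q\theta)\le1$. Define $A,\phi$ by (6), and put $\gamma'=\max\{A\gamma,\phi\}$ and $g=\nabla F(x)$. For every $e$, with $e=0$ if $\theta=0$,*
$$N_\gamma\Big(x-\frac{g+e}L\Big)\le AN_{\gamma'}(x)+\frac{(r+q\theta)(\|e\|^2-a\|g\|^2)}{2L\theta}.$$

*Proof.* Dividing $F$ and $e$ by $L$, assume $L=1$ and $\mu=q$. Fix $x$ and put
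$$\psi(p)=\inf_h\Big\{F(x+h)-\frac q2\|h\|^2-\langle p,h\rangle\Big\}.$$
This is minus the conjugate of a convex function with $r$-Lipschitz gradient. Hence $\psi$ is upper semicontinuous and $(1/r)$-strongly concave, with its maximum at $p=g$.

The number $\psi(p)$ is the largest value of $Q(x)$ among the allowed $Q$ with $\nabla Q(x)=p$. Since $Q-\min Q=\|\nabla Q\|^2/(2q)$, for every $\eta>0$ we have
$$\eta N_\eta(x+h)=\sup_p\Big\{\psi(p)+\frac{\eta\|p+qh\|^2-\|p\|^2}{2q}\Big\}.\tag{11}$$

(a) The function $\psi(p)-\frac{1-\gamma}{2q}\|p\|^2$ is strongly concave with modulus $m=(1-r\gamma)/(rq)$. Let $p_*$ be its maximizer. Then (11) gives
$$N_\gamma(x+h)\le N_\gamma(x)+\langle p_*,h\rangle+\tfrac12(\gamma/m+q)\|h\|^2,$$
and $\gamma/m+q=\omega(\gamma)$. As a supremum of convex functions, $N_\gamma$ is convex. The claim follows.

(b) Put
$$\varrho=\frac a\theta\in[0,1],\qquad\eta=\frac{\gamma'}A\ge\gamma,\qquad\lambda=\eta(r+q\theta).$$
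Then $\gamma'=\lambda(r+q\varrho)\le\lambda$. We also have $\lambda\le1$. If $\gamma'=A\gamma$, this is the hypothesis. Otherwise $\gamma'=1+q-q/\varrho\le r+q\varrho$, because $\varrho+1/\varrho\ge2$.

By Cauchy–Schwarz,
$$\eta\|p-qg-qe\|^2\le\frac\lambda r\|p-qg\|^2+\frac{\lambda q\|e\|^2}\theta.$$
In view of (11) and $N_\gamma\le N_\eta$, it suffices to find, for each $p$ with $\psi(p)$ finite, a point $p'$ such that
$$2q\psi(p)+\frac\lambda r\|p-qg\|^2+\lambda q\varrho\|g\|^2-\|p\|^2\le2q\psi(p')-(1-\gamma')\|p'\|^2.\tag{12}$$

Let $\tau=(1-\lambda)/(1-\gamma')\in[0,1]$, with $\tau=0$ if $\gamma'=1$. Write $p=g-rv$ and take $p'=g-\tau rv$. Strong concavity and the maximality of $g$ give
$$\psi(p')\ge\tau\psi(p)+(1-\tau)\psi(g)+\tfrac r2\tau(1-\tau)\|v\|^2\ge\psi(p)+\tfrac r2(1-\tau^2)\|v\|^2 .$$
So the right side of (12) minus the left side is at least
$$qr(1-\tau^2)\|v\|^2+\|g-rv\|^2-\lambda r\|g-v\|^2-\lambda q\varrho\|g\|^2-(1-\gamma')\|g-\tau rv\|^2 .$$
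The coefficients of $\|g\|^2$ and $\langle g,v\rangle$ vanish. What remains is
$$r\big[(1-\lambda)(1-r\tau)-q\tau^2\big]\|v\|^2=qr\tau(1-\lambda\varrho-\tau)\|v\|^2 .$$
Finally, $\gamma'\ge\phi$ gives
$$(1-\lambda\varrho)(1-\gamma')-(1-\lambda)=\lambda\big[q-\varrho(1+q)+\varrho\gamma'\big]\ge0 .$$
Thus $\tau\le1-\lambda\varrho$, which proves (12). ∎

All iterates have finite second moments, by (2), Lemma 1 and induction. Apply Lemma 2(a) to the conditionally centered noise $n_t$, and then apply Lemma 2(b) and Lemma 1. This gives
$$\mathbb EN_{\gamma_t}(w_t)\le A_t\,\mathbb EN_{\gamma_{t-1}}(w_{t-1})+B_t.\tag{13}$$
If $a_t>1$, replace Lemma 2(b) by $N_{\gamma_t}\le F$ and
$$F\Big(x-\frac{g+e}L\Big)\le F(x)+\frac{\|e\|^2-\|g\|^2}{2L}\le a_tF(x)+\frac{\|e\|^2-a_t\|g\|^2}{2L},$$
which uses $\|g\|^2\le2LF(x)$. Unrolling (13), with $N_{\gamma_T}=F$ and $N_{\gamma_0}\le F$, proves (9). ∎

## Appendix B: Proof of Theorem 2

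Theorem 1 gives $W_T\le\Psi(\theta)$ for every admissible $\theta$. We construct an admissible $\theta$ for which the reverse inequality holds.

### 1) From deterministic trajectories to FL instances

For $c\in[0,\infty]$, let $h_c$ be the even function with $h_c(0)=0$ and $h_c'(x)=\mu x+(L-\mu)\min\{x,c\}$ for $x\ge0$. Then
$$h_c(x)=\frac{h_c'(x)^2-rL^2c^2}{2\mu}\qquad\text{for }x\ge c.\tag{14}$$

A *pattern* consists of a function $H(x)=\sum_{j=1}^Jh_{c_j}(x^j)$ and deterministic vectors $x_t\in[0,\infty)^J$, $e_t$ and $n_t$ such that
$$x_t=x_{t-1}-\tfrac1L(\nabla H(x_{t-1})+e_t)+n_t,$$
$$H(x_0)\le\Delta_0,\qquad\|n_t\|^2\le s_t,\qquad\|e_t\|^2\le\rho_1\chi_t+a_t\|\nabla H(x_{t-1})\|^2 .\tag{15}$$
Call coordinate $j$ *noisy* if some $n_t^j\ne0$. For noisy $j$ we also require that $n_t^j\in\{0,x_t^j\}$, and that $e_t^j=0$ whenever $x_{t-1}^j=0$.

**Lemma 3.** *Every pattern satisfies $W_T\ge H(x_T)$.*

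*Proof.* Multiply all $x_t,e_t,n_t,c_j$ by a factor slightly below $1$. This changes $H(x_T)$ arbitrarily little and makes (15) strict, except that $e_t=0$ when $\chi_t=0$. Add a coordinate with $c=0$, no error, no noise and a tiny positive initial value. It decays like $r^t$, so the points $x_t$ become distinct.

*Global loss.* Use blocks $w_{j,l}$ for $j\le J$ and copies $l\in\mathbb Z_U$. For noisy $j$, let $w_{j,l}\in\mathbb R^M$ and $X_{j,l}=\|w_{j,l}\|$. For other $j$, let $w_{j,l}=X_{j,l}\in\mathbb R$. Set
$$F(w)=\bar F(X)=\frac1U\sum_{j,l}h_{c_j}(\sqrt U X_{j,l}),\qquad \bar x_t=(x_t^j/\sqrt U)_{j,l}.$$
On each block, $\nabla F$ is $\mu$ times the identity plus $L-\mu$ times the projection onto a ball. Hence Assumptions 1 and 2 hold. Also $\bar F(\bar x_t)=H(x_t)$ and $\|\nabla\bar F(\bar x_t)\|=\|\nabla H(x_t)\|$. Start at any $w_0$ with $X(w_0)=\bar x_0$.

*Selection.* In round $t$, select workers $l+1,\dots,l+m_t$ (mod $U$) on all entries of copy $l$. Define $\xi_{i,t}$ to have $(j,l)$ component $e_t^j/\sqrt U$ if $i$ is selected on copy $l$, and $-e_t^j/(\chi_t\sqrt U)$ otherwise. Each copy uses $m_t$ workers, and each worker serves $m_t$ copies. Therefore
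$$\sum_i\xi_{i,t}=0,\qquad\langle\xi_{i,t},\nabla\bar F(\bar x_{t-1})\rangle=0,\qquad\|\xi_{i,t}\|^2=\|e_t\|^2/\chi_t.\tag{16}$$

*Local losses.* Let $\zeta_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\zeta(Z)=\zeta_0(\varepsilon\ln(\|Z\|/\varepsilon))$ and $\zeta(0)=1$. Then $\zeta=1$ near $0$, $\zeta=0$ for $\|Z\|\ge\varepsilon$, and $\|Z\|\|\nabla\zeta(Z)\|=O(\varepsilon)$. Give worker $i$ the single sample loss
$$F_i(w)=F(w)+\sum_t\zeta(X-\bar x_{t-1})\langle\xi_{i,t},X-\bar x_{t-1}\rangle .$$
By (16), these losses average to $F$.

Take $\varepsilon$ smaller than every positive coordinate of the $\bar x_t$ and than half of their mutual distances. The added terms then have disjoint supports. They are smooth in $w$, because a noisy block that can vanish on a support enters that term only through $\|w_{j,l}\|^2$. For the same reason, the gradients in $w$ and in $X$ have equal norms.

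On the $t$-th support, (16) gives
$$\|\nabla F_i\|^2\le\|\nabla H(x_{t-1})\|^2+\|e_t\|^2/\chi_t+O(\varepsilon),\qquad\|\nabla F\|^2=\|\nabla H(x_{t-1})\|^2+O(\varepsilon).$$
Elsewhere $F_i=F$. The slack in (15) and $\rho_1>0$ yield Assumption 3 for a small $\varepsilon$ that does not depend on $M$.

*Noise.* Choose the $b_t^d$ so that block $(j,l)$ receives isotropic noise of total variance $(n_t^j)^2/U+1/M$. For large $M$ we have $\hat s_t\le s_t$.

We show by induction that $X(w_t)\to\bar x_t$ in probability as $M\to\infty$. Near $\bar x_{t-1}$, every worker selected on copy $l$ has partial derivative $\partial_{j,l}\bar F+e_t^j/\sqrt U$. So the signed length of block $(j,l)$, before noise is added, tends to $(x_t^j-n_t^j)/\sqrt U$. The norm of its noise tends to $n_t^j/\sqrt U$, by the law of large numbers or because its variance vanishes. One of these two limits is zero, which completes the induction.

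Since $F\ge0$, Fatou's lemma gives $\liminf_M\mathbb EF(w_T)\ge H(x_T)$. ∎

### 2) Choice of the parameters

Put $\delta_t=\rho_1\chi_t/(2\mu)$, $\nu_t=L^2s_t/(2\mu)$, $Y_0=\bar Y_0=\Delta_0$ and $u_0=u_T=\nu_0=0$. Let $\bar Y_t=2\bar Y_{t-1}+\delta_t+\nu_{t-1}+\nu_t$. Consider the box
$$Y_t\in[r^{2t}\Delta_0,\bar Y_t]\quad(1\le t\le T),\qquad u_t\in[0,\nu_t]\quad(1\le t<T).$$
Given a point of the box, set
$$E_t=\delta_t+a_t(Y_{t-1}+u_{t-1}),\qquad\hat\theta_t=\sqrt{E_t/Y_{t-1}}.$$
Working backward from $\Pi_T=1$, define
$$\theta_t=\min\Big\{\hat\theta_t,\frac{1/\Pi_t-r}q\Big\},\qquad\Pi_{t-1}=A_t\Pi_t,\qquad v_t=E_t-\theta_t^2Y_{t-1}\ge0.\tag{17}$$
Inductively, $0<\Pi_t\le1$, the second entry of the minimum is at least $1$, and $\theta_t\ge\sqrt{a_t}\ge a_t$. Moreover $\Pi_t(r+q\theta_t)\le1$, with equality if $v_t>0$.

Map $Y_t$ to the right side of (18) below, and map $u_t$ to the projection of $u_t+\phi_{t+1}-\Pi_t$ onto $[0,\nu_t]$. This map is continuous. It preserves the box, since the new $Y_t$ lies between $r^2Y_{t-1}$ and $Y_{t-1}+E_t+\nu_t$. By Brouwer's theorem it has a fixed point, at which
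$$Y_t=(r+q\theta_t)^2Y_{t-1}+\omega(\Pi_t)^2(\nu_t-u_t+v_t),\tag{18}$$
$$u_t=\nu_t\ \text{ if }\phi_{t+1}>\Pi_t,\qquad u_t=0\ \text{ if }\phi_{t+1}<\Pi_t.\tag{19}$$

### 3) The extremal pattern

Use one *fast* coordinate with $c=\infty$, initial value $0$ and no error. Each gradient step resets it to $0$, and in round $t$ it receives noise $\sqrt{2\mu u_t}/L$.

All other coordinates are *slow*. One has $c=0$ and initial loss $\Delta_0$. In each round $t$, two more are opened from $0$:

- one by noise, at $x=\sqrt{2\mu(\nu_t-u_t)}/L$;
- one by selection error, at $x=\sqrt{2\mu v_t}/L$.

Each of these has $c=\Pi_t\omega(\Pi_t)x\le x$. Its derivative at opening is $g=L\omega(\Pi_t)x$, so $Lc=\Pi_tg$. On every slow coordinate already open, set $e_t^j=-\theta_th_{c_j}'(x_{t-1}^j)$.

As long as a slow coordinate stays in $[c,\infty)$, round $t$ multiplies its derivative by $r+q\theta_t$. A coordinate opened in round $k$ does stay there, because
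$$\prod_{i=k+1}^t(r+q\theta_i)\ge\prod_{i=k+1}^tA_i=\frac{\Pi_k}{\Pi_t}\ge\Pi_k .$$
By (18), the squared derivatives of the slow coordinates sum to $2\mu Y_t$. Hence $\|\nabla H(x_t)\|^2=2\mu(Y_t+u_t)$ and $\|e_t\|^2=2\mu E_t$. So (15) holds with equality, and we have a pattern.

Let $C_t=r\Pi_t^2\omega(\Pi_t)^2(\nu_t-u_t+v_t)$. By (14), $H(x_T)=Y_T-\sum_tC_t$. Equations (17) and (18) give
$$\Pi_tY_t-\Pi_{t-1}Y_{t-1}-C_t=q\Pi_t\Big[\frac{(r+q\theta_t)(\delta_t+a_tu_{t-1}-v_t)}{\theta_t}+\omega(\Pi_t)(\nu_t-u_t+v_t)\Big].$$
If $v_t>0$, then $\omega(\Pi_t)=(r+q\theta_t)/\theta_t$, so the terms in $v_t$ cancel.

If $a_t>0$, then $\omega(\phi_t)=a_t/(r\theta_t+qa_t)$, so the term in $u_{t-1}$ equals $q\Pi_{t-1}\omega(\phi_t)u_{t-1}$. If $a_t=0$, then $u_{t-1}=0$ by (19).

Summing over $t$ and using (19) and Lemma 3, we obtain
$$W_T\ge H(x_T)=\Pi_0\Delta_0+\sum_t\Pi_t\Big[\frac{(r+q\theta_t)\rho_1\chi_t}{2L\theta_t}+\omega(\bar\gamma_t)\frac{Ls_t}2\Big],$$
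where $\bar\gamma_T=1$ and $\bar\gamma_t=\max\{\Pi_t,\phi_{t+1}\}$ for $t<T$. It remains to show that $\theta$ is admissible and that $\gamma_t=\bar\gamma_t$.

### 4) Matching the upper bound

In case (i), $a_t>0$ implies $\theta_t/a_t\ge a_t^{-1/2}\ge\kappa+1$. Thus $\phi_t\le0$ for all $t$, and $\gamma_t=\bar\gamma_t=\Pi_t$. Admissibility follows from (17).

In case (ii) we may assume $a>0$, and we drop the time index from $\delta$ and $\nu$. We need two facts.

**(F1)** *If $\delta+au_{t-1}\ge C\ge0$ and $Y_{t-1}\ge C/(1-a)$, then $Y_t\ge C/(1-a)$.*

If $\theta_t\ge1$, then $Y_t\ge Y_{t-1}$. Otherwise $\theta_t=\hat\theta_t$, so $\sqrt{Y_t}\ge r\sqrt{Y_{t-1}}+q\sqrt{E_t}$, and $E_t\ge C/(1-a)$.

**(F2)** *If $t<T$, $\theta_t\le1$ and $\phi_{t+1}>\Pi_t$, then $\phi_{t+1}\le\phi_t$.*

Here $\Pi_t<\phi_{t+1}\le1$, so (17) gives $v_t=0$. Also $u_t=\nu$ by (19). Thus $Y_t\le Y_{t-1}$ and $\hat\theta_{t+1}\ge\hat\theta_t$. It follows that $\theta_{t+1}\ge\min\{\hat\theta_{t+1},1\}\ge\theta_t$, as required.

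We now show that every $\theta_t\le1$. By (F1) with $C=\delta$, we have $Y_t\ge\delta/(1-a)$ for all $t$.

Let $t_0$ be the first $t\in\{1,\dots,T-1\}$ with $\phi_{t+1}\le\Pi_t$, or $t_0=T$ if there is none. We have $Y_0,Y_1\ge r^2\Delta_0\ge G$, and $u_t=\nu$ for $1\le t<t_0$. Since $G=(\delta+a\nu)/(1-a)$, (F1) gives $Y_t\ge G$ for $t\le t_0$. Hence $\theta_t\le\hat\theta_t\le1$ for $t\le\min\{t_0+1,T\}$.

For $t_0\le t<T$, we prove by induction that $\phi_{t+1}\le\Pi_t$ and $\theta_{t+1}\le1$. This holds at $t_0$. If it holds at $t-1$, then $A_t\le1$, so $\phi_t\le\Pi_{t-1}\le\Pi_t$. There are three cases.

- The case $\phi_{t+1}>\Pi_t$ contradicts (F2).
- If $\phi_{t+1}=\Pi_t$, then $\phi_{t+1}\ge\phi_t$, so $\theta_{t+1}\le\theta_t\le1$.
- If $\phi_{t+1}<\Pi_t$, then $u_t=0$, so $\hat\theta_{t+1}^2=a+\delta/Y_t\le1$.

So all $\theta_t\le1$. Hence $\theta$ is admissible and all $A_t\le1$.

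Finally, $\gamma_{T-1}=\bar\gamma_{T-1}$ by definition. If $\gamma_t=\bar\gamma_t$ for some $1\le t<T$, then
$$\gamma_{t-1}=\max\{\Pi_{t-1},\,A_t\phi_{t+1},\,\phi_t\}.$$
The middle entry is at most the first if $\phi_{t+1}\le\Pi_t$. Otherwise it is at most the third, by (F2). Therefore $\gamma_{t-1}=\bar\gamma_{t-1}$. ∎

## Appendix C: Proof of Theorem 3

### 1) Upper bounds

For $0<\lambda<1$ and $0<\gamma\le1$,
$$\sum_{k\ge1}\lambda^{k-1}\omega(\gamma\lambda^k)\le\frac{q\ln(\kappa\omega(\gamma))}{r\gamma(1-\lambda)}.\tag{20}$$
To see this, put $y_k=1-r\gamma\lambda^k$ and sum the inequalities $(y_k-y_{k-1})/y_k\le\ln(y_k/y_{k-1})$.

Suppose that $\theta_t=1$ for $t\le T'$. Let $A=1-q(1-a)$ and $\gamma=\gamma_{T'}\ge\Pi_{T'}$. For $k\ge1$, (7) gives
$$\omega(\gamma_{T'-k})=\max\Big\{\frac aA,\ \omega(\gamma A^k)\Big\}\le\frac aA+\frac{r(1-a)}A\,\omega(\gamma A^k),$$
because $\max\{x,y\}\le x+(1-x)y$ on $[0,1]^2$. By (20), the selection terms of rounds $t\le T'$ and the noise terms of rounds $t<T'$ contribute to (9) at most
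$$G+\frac{Ls}2\ln\big(\kappa\omega(\gamma_{T'})\big).\tag{21}$$
Taking $T'=T$ and adding the last noise term $Ls/2$ proves (a).

For the upper estimate in (b), let $\kappa$ be large and put $\epsilon=1/\ln\kappa$. If $a\ge q/\epsilon^2$, then $G\ge\frac{Ls}2\ln^2\kappa$, so (a) gives $\limsup_TW_T\le(1+O(\epsilon))G$.

Otherwise $a<q/\epsilon^2\le\epsilon^2$. Put $n=\lceil\epsilon^2\kappa\rceil$ and $T'=T-n$, and use $\theta_t=\epsilon$ for $t>T'$. In these rounds $A_t=A'\le(1-q(1-\epsilon))^2$, and
$$\omega(\gamma_{T-k})\le\omega(A'^k)+\frac a{r\epsilon}\qquad(1\le k\le n).$$
Hence $\kappa\omega(\gamma_{T'})=O(\epsilon^{-3})$, and (21) is at most $G+O(Ls\ln\ln\kappa)$. By (20), the remaining selection and noise terms total at most
$$\frac{nq}{r\epsilon}G+\frac{Ls}2\Big(1+\frac{q\ln\kappa}{r(1-A')}\Big)\le O(\epsilon)G+(1+O(\epsilon))\frac{Ls}4\ln\kappa .$$
The term $\Pi_0\Delta_0$ vanishes as $T\to\infty$. This proves the upper estimate.

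### 2) Lower bounds

Fix $n\ge0$ and build a pattern that starts at $0$. In rounds $1,\dots,T-n$, put noise $\sqrt s$ on a coordinate with $c=\infty$. In rounds $2,\dots,T-n$, use the largest error allowed by (15) to push a coordinate with $c=0$ outward.

With $\delta$ and $\nu$ as in Appendix B, the loss $Y_t$ of the second coordinate satisfies $Y_1=0$ and
$$\sqrt{Y_t}=r\sqrt{Y_{t-1}}+q\sqrt{\delta+a\nu+aY_{t-1}} .$$
This recursion is monotone. If $a<1$, then $Y_t$ increases to its unique fixed point $G$. If $a\ge1$, there is no fixed point and $Y_t\to\infty$. Lemma 3 with $n=0$ then proves (c).

Now let $a<1$, and use no selection error in the last $n$ rounds. In round $T-k$, for $0\le k<n$, let noise $\sqrt s$ open a new coordinate with $c=r^{2k}\omega(r^{2k})\sqrt s$. Its derivative decreases from $g=L\omega(r^{2k})\sqrt s$ to $r^kg\ge Lc$. By (14), its final loss is
$$\frac{Ls}2\cdot\frac{qr^{2k}}{1-r^{2k+1}}\ \ge\ \frac{Ls}4\ln\frac{1-r^{2k+3}}{1-r^{2k+1}},$$
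where we used $\ln(1+x)\le x$ and $r(1-r^2)\le2q$. Lemma 3 yields
$$\liminf_TW_T\ge r^{2n}G+\frac{Ls}4\ln\big(\kappa(1-r^{2n+1})\big).$$
Taking $n=0$ and letting $n\to\infty$ gives the first claim of (b). For large $\kappa$, taking $n=\lceil\epsilon\kappa\rceil$ gives
$$\liminf_TW_T\ge(1-O(\epsilon))G+\frac{Ls}4(\ln\kappa-\ln\ln\kappa),$$
which completes the proof. ∎
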